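# Sharp Asymptotic Limits of Event- versus Time-Triggered Single-Integrator Consensus over a Shared Collision Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meister, Dürr and Allgöwer compared level triggering under pure ALOHA with periodic triggering under TDMA. Their system consists of $N$ noisy single integrators that broadcast over one collision channel and apply a resetting impulse for each delivered packet. For the same agents, input and cost, we optimize over all decentralized triggering rules and medium access protocols. We also allow a latency $\sigma$, at most one transmission time, before the start of a packet is noticed. Let $G$ be the largest relative reduction of the TDMA cost within the same load budget, not counting the term caused by the transmission time. For each fixed load below one, $G$ is positive, and we determine its order uniformly in $N$ and $\sigma$. If $\sigma>0$ is fixed as well, then
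$$G=\frac{4}{N\big(N+4+\sqrt{N^2+8N-8}\big)}+O(e^{-cN}),$$
and a single transmitter attains this value up to the stated error. Latencies $\sigma=o(1/N)$ increase the gain by a squared logarithm, whose leading constant we find. At full load, $G$ is exponentially small in $N$. We also derive the exact cost under pure ALOHA, which corrects the earlier formula.

*Keywords:* Event-triggered control, Multi-agent systems, Consensus, Medium access control, Performance limits.

## 1. Introduction

For a noisy single integrator, Åström and Bernhardsson (2002) showed that event-triggered control (ETC) achieves a lower cost than time-triggered control (TTC) at the same average rate. Rabi and Johansson (2009) and Blind and Allgöwer (2013) found that losses and delays can reverse this order when independent loops share a network. The outcome then depends on the medium access control (MAC) protocol. Chen et al. (2020) study threshold policies for the related problem of estimating independent sources over a collision channel.

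For consensus, the comparison is delicate even on an ideal network. Meister et al. (2022, 2024a) proved that decentralized level triggering loses to TTC for many agents. A centralized rule retains a relative advantage of order $1/N$; see Henningsson (2012) and Meister and Allgöwer (2023). The latter work asks whether a decentralized rule can beat TTC and what form it would take. Antunes et al. (2023) obtain an advantage of ETC for a different controller, and Meister et al. (2024b) examine the role of the information available to the controllers. These results do not concern packet collisions.

The closest work is Meister, Dürr and Allgöwer (2022), abbreviated MDA below. Its main theorem gives a cost formula for level triggering with pure ALOHA, assuming that every packet start is noticed instantaneously. MDA conclude that TTC with time division multiple access (TDMA) is better for many agents or high loads, and they leave other protocols to future work. It thus remains open how much the best combination of triggering rule and protocol can gain.

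We answer this question asymptotically in $N$ for the all-to-all network and the impulsive input of MDA. Our cost bounds cover randomized, asymmetric and history-dependent schemes, including those with queueing or deliberate collisions. Instantaneous indication is replaced by a latency $\sigma$. Theorem 13 shows the following.

- At any fixed load below one, some decentralized ETC scheme beats TDMA for every $N\ge2$, even without start indications.
- If the latency is also fixed and positive, the optimal gain has a closed form up to an error exponentially small in $N$. It is asymptotic to $2/N^2$.
- At the same loads, a latency $\sigma=o(1/N)$ gives an optimal gain asymptotic to $4\ln^2K/N^2$. Here $K=\min\{N,T_{\rm TT}/(N\sigma)\}$, and $T_{\rm TT}$ is the TDMA period.
- At full load, TDMA is optimal up to an exponentially small error.

In addition, Theorem 9 gives the exact ALOHA cost for a general class of symmetric rules. It accounts for the dependence between losses and inter-event times, which the formula of MDA omits.

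Section 2 states the problem. Section 3 develops the tools for bounding the cost of arbitrary schemes. In Section 4, we evaluate specific protocols and then prove the main theorem. Section 5 concludes.

## 2. Setup and Problem Formulation

Consider $N\ge2$ agents
$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0,$$
driven by independent standard Brownian motions $v_i$. With the Laplacian $L$ of the complete graph, the cost is
$$J=\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E[x^\top Lx]\,\mathrm dt .$$

A packet started by agent $j$ at time $s$ contains a time stamp $r\le s$ and the value $x_j(r)$. It is *fresh* if $r=s$. The case $r<s$ models waiting imposed by the protocol. If the packet is delivered, each agent $i$ applies at that moment an impulse of size
$$x_j(r)-x_i(r).\tag{1}$$
As in MDA, there is no other input. States are right-continuous.

**Assumption 1.** A packet started at $s$ occupies the channel during $[s,s+\tau)$, where $\tau>0$. Overlapping packets are lost. Any other packet is delivered to all agents at $s+\tau$.

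**Assumption 2.** The start time $s$ and the sender of a packet become known to the other agents at $s+\sigma$, where $\sigma\in[0,\tau]$. If $\sigma=0$, this information affects only decisions strictly after $s$. Whether the packet was lost becomes known at $s+\tau$.

MDA consider $\sigma=0$. For $\sigma=\tau$, nothing is learned about a packet before it ends. We call the list of an agent's own starts and received messages its *record*.

**Assumption 3.** Each agent chooses its start times and time stamps by a measurable causal rule. The rule may use the agent's record, its own noise path, a common clock, and a common random seed independent of $v$. Start times do not accumulate in finite time.

An agent can reconstruct its noise path from its state and input. A *scheme* is any collection of rules satisfying Assumption 3, so it comprises both triggering and medium access. Examples are TDMA and local triggering rules combined with pure ALOHA, slotted ALOHA or carrier sensing with backoff. The *load* of a scheme is
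$$\tau\limsup_{M\to\infty}\frac1M\,\mathbb E[\text{number of packets started in }[0,M]].$$

Let $\tilde J=J/(\tau N(N-1))$ and $\rho\in(0,1]$. TDMA with period $T_{\rm TT}=\tau/\rho$ has load $\rho$ and cost $\tilde J=1+1/(2\rho)$; see MDA or Theorem 9 below. We define the *optimal gain* $G$ by
$$\inf\{\tilde J:\ \text{schemes with load at most }\rho\}=1+\frac{1-G}{2\rho}.\tag{2}$$
Clearly $0\le G\le3$. The latency will enter through
$$K=\min\Big\{N,\frac{T_{\rm TT}}{N\sigma}\Big\},$$
with $K=N$ for $\sigma=0$.

By Brownian scaling, we take $T_{\rm TT}=1$, and hence $\tau=\rho$, in all proofs outside Section 4.1. The infimum of $J/(N(N-1))$ is then $\tau+(1-G)/2$. We write
$$q(x)=\frac{x^\top Lx}{N(N-1)}=\frac1N\sum_ix_i^2-\frac1{N(N-1)}\sum_{i\ne j}x_ix_j.\tag{3}$$
Throughout, $W$ is a standard $N$-dimensional Brownian motion, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\mathbb E[Y;A]=\mathbb E[Y\mathbb 1_A]$. Positive constants $c,C$ may change from line to line and never depend on $N$ or on the scheme.

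## 3. Cost Analysis for Triggering Schemes

In this section, we reduce the cost of an arbitrary scheme to a single triggering decision. We then bound the information that such a decision can exploit. Fix $\delta\in(0,1/24]$. Here, all constants and the meaning of "large $N$" depend only on $\delta$.

### 3.1 General Cost Analysis

We begin with two facts. The quantity $(N-1)q(x)$ is the squared length of the projection of $x$ onto $\mathbf 1^\perp$. Thus, for $a\in\mathbb R^N$ and $\alpha=\sqrt{q(a)}$,
$$q(a+W(t))=t+e(t),\qquad e(t)=Z(t)+\alpha^2+2\alpha b(t).\tag{4}$$
Here $Z(t)=q(W(t))-t$, and $\sqrt{N-1}\,b$ is the component of $W$ along the projection of $a$. If $\alpha=0$, we use any direction in $\mathbf 1^\perp$. Both $Z$ and $b$ are martingales.

**Fact 4.** Let
$$\Omega=\{|Z|,|b|\le\delta^2/2\text{ on }[0,4]\},\qquad \zeta=\int_4^\infty\big(2-q(a+W(t))\big)^+\mathrm dt .$$
For large $N$ and all $a$, we have $\mathbb P(\Omega^c)+\mathbb E[\zeta]\le Ce^{-cN}$.

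*Proof.* The variable $(N-1)q(W(t))/t$ is $\chi^2_{N-1}$-distributed. Hence $\mathbb E[e^{\pm sNZ(4)}]\le e^{Cs^2N}$ for small $s>0$, and the same holds for the Gaussian variable $b(4)$. Doob's maximal inequality with a small fixed $s$ bounds $\mathbb P(\Omega^c)$.

By (4), $q(a+W(t))\ge q(W(t))-b(t)^2$, which has the law of $t\chi^2_{N-2}/(N-1)$. For $t\ge4$, Chernoff's bound gives
$$\mathbb P\big(q(a+W(t))\le2\big)\le\Big(\frac3te^{1-3/t}\Big)^{(N-2)/2}\le \frac{C}{t^2}\,0.97^{N/2}.$$
Integration over $t$ bounds $\mathbb E[\zeta]$. ∎

A *configuration* is a vector $(\theta_1,\dots,\theta_N)$ in which $\theta_i\in[0,\infty]$ is a stopping time of $W_i$ alone. For a configuration, let
$$T=\min_i\theta_i,\qquad I=\min\{i:\theta_i=T\},\qquad \mathcal C=\{\theta_i<T+\sigma\text{ for at least two }i\}.$$
Let $t_1<t_2<\dots$ be the distinct start times of a scheme. We call $k$ *successful* if exactly one packet starts at $t_k$ and it is delivered. The filtration generated by the seed and $v$ is denoted by $(\mathcal F_t)$.

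**Fact 5.** Condition on $\mathcal F_{t_k}$, where $t_k<\infty$, and put $W=v(t_k+\cdot)-v(t_k)$. There is a configuration with $t_{k+1}-t_k=T$. If $k$ and $k+1$ are both successful, then $T\ge\tau$ and $\mathcal C$ does not occur.

*Proof.* Let $t_k+\theta_i$ be the time at which agent $i$ would start its next packet if no other agent started one after $t_k$. The messages it would receive until then are $\mathcal F_{t_k}$-measurable. Therefore $\theta_i$ is conditionally a stopping time of $W_i$. The hypothetical and actual records agree until the next start, which gives $t_{k+1}-t_k=T$.

If $k$ is successful, then $T\ge\tau$, and all earlier packets have ended by $t_{k+1}$. No message about a later packet arrives before $t_{k+1}+\sigma$. Every agent with $\theta_i<T+\sigma$ thus starts as planned. Since $\sigma\le\tau$, the event $\mathcal C$ makes $k+1$ unsuccessful. ∎

Next, we attach a price $\lambda$ to each start. We use three pairs of parameters:

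- (A) $\lambda=1/2$ and $\mu=1$;
- (B) $\lambda=\mu/2$, with $\mu\in[1-\delta^2,1]$;
- (C) $\lambda=1/4$ and $\mu=3/4$, only if $\tau=1$.

Define
$$\Phi(D)=\lambda+\int_\tau^{D+\tau}\big(q(a+W(t))-\tau-\mu\big)\mathrm dt=\varphi(D)+\int_\tau^{D+\tau}e(t)\,\mathrm dt,\tag{5}$$
where $\varphi(D)=\lambda-\mu D+D^2/2$. The function $\varphi$ is nonnegative everywhere in cases (A) and (B), and on $[\tau,\infty)$ in case (C).

In cases (A) and (B), let $\hat D$ be the projection of $D$ onto $[1-\delta,1+\delta]$. In case (C), let $\hat D=1$. For a configuration, set
$$\mathcal B=\mathcal C\cup\{|T-1|>2\delta\},\qquad V=\mathbb E[\Phi(\hat T)]+\delta^2\,\mathbb P(\mathcal B).$$

**Lemma 6.** Let $N$ be large and $\varepsilon\ge0$. Suppose that, in one of the three cases, $V\ge-\varepsilon$ for all configurations and all $a$ with $q(a)<\delta^2$. Then every scheme with load at most $\rho$ satisfies
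$$\frac{J}{N(N-1)}\ge\tau+\mu-\lambda-\varepsilon-Ce^{-cN}.$$

*Proof.* *Step 1: one decision.* For every $a\in\mathbb R^N$ and every configuration, we construct a random variable $Y$ with
$$Y\le\Phi(T)\quad\text{on }\{\tau\le T<\infty\}\setminus\mathcal C,\tag{6}$$
$$Y\le\tfrac18+\min\Big\{0,\inf_{D\ge\tau}\Phi(D)\Big\},\tag{7}$$
$$\mathbb E[Y]\ge-\varepsilon-Ce^{-cN},\qquad \mathbb E|Y|\le C.\tag{8}$$
Since $\tau+\mu\le2$, we always have $\Phi\ge-8-\zeta$. Moreover, $\Phi(D)\ge\Phi(4-\tau)-\zeta$ for $D\ge4-\tau$.

Suppose first that $\alpha\ge\delta$. On $\Omega$, we have $e(t)\ge\alpha(\alpha-\delta^2)-\delta^2/2\ge0$ for $t\le4$. Hence $\Phi(D)\ge-\zeta$ there for all $D\ge\tau$, and $Y=-\zeta-8\cdot\mathbb 1_{\Omega^c}$ satisfies (6)–(8).

Now let $\alpha<\delta$. On $\Omega$, we have $|e|\le2\delta^2$ on $[0,4]$. In cases (A) and (B), this gives
$$|\Phi'(D)-(D-1)|\le3\delta^2\qquad(0\le D\le4-\tau).\tag{9}$$
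In case (C), it gives $\Phi'\ge1/4-2\delta^2$ on $[1,3]$. Note that $\int_\delta^{2\delta}(y-3\delta^2)\,\mathrm dy\ge\delta^2$. In all cases, we obtain on $\Omega$ and for $D\ge\tau$
$$\Phi(D)\ge\Phi(\hat D)+\delta^2\mathbb 1_{\{|D-1|>2\delta\}}-\zeta .$$
By (5), also $|\Phi(\hat D)|\le4\delta^2$ on $\Omega$ for every $D$. Put
$$Y=\mathbb 1_\Omega\big(\Phi(\hat T)+\delta^2\mathbb 1_{\mathcal B}\big)-\zeta-8\cdot\mathbb 1_{\Omega^c}.$$
Then (6) holds, and (7) follows from $9\delta^2\le1/8$. Since $\|\sup_{D\le2}|\Phi(D)|\|_2\le C$, Fact 4 and the Cauchy–Schwarz inequality yield (8).

*Step 2: summation.* If exactly one packet starts at $t_k$, with time stamp $r_k$, let $a_k=x(t_k)-x(r_k)$. Otherwise, let $a_k=0$. Define $\Phi_k$ and $Y_k$ from $a_k$ and the configuration of Fact 5. If $k$ is successful, (1) implies
$$q(x(t))=q\big(a_k+v(t)-v(t_k)\big)$$
from $t_k+\tau$ until the next delivery.

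Fix $M$ and consider only indices with $t_k\le M$. For successful $k$, let $D_k$ be the time to the next successful start, or $M-t_k$ for the last successful index. Before the first delivery, $x=v$. Hence
$$\int_0^{M+\tau}\big(q(x)-\tau-\mu\big)\mathrm dt\ge-\zeta_0+\sum_{k\text{ successful}}\big(\Phi_k(D_k)-\lambda\big),$$
where $\zeta_0=\int_0^\infty(2-q(v(t)))^+\mathrm dt$ is integrable by Fact 4. We distinguish four kinds of indices.

- If $k$ is unsuccessful, then $Y_k\le1/8$ by (7).
- If $k$ and $k+1$ are successful, then $Y_k\le\Phi_k(D_k)$ by Fact 5 and (6).
- If $k$ is the last successful index, then $Y_k\le\Phi_k(D_k)+3$. This follows from (7) and $\Phi_k\ge-2$ on $[0,\tau]$.
- For any other successful $k$, (7) gives $Y_k\le\Phi_k(D_k)+1/8$. We charge this $1/8$ to the unsuccessful index $k+1$.

Each unsuccessful index carries at most $1/4\le\lambda$ in total. Therefore
$$\int_0^{M+\tau}\big(q(x)-\tau-\mu\big)\mathrm dt\ge-\zeta_0-3+\sum_{k}\mathbb 1_{\{t_k\le M\}}(Y_k-\lambda).$$
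Both $a_k$ and $\{t_k\le M\}$ are $\mathcal F_{t_k}$-measurable, so (8) applies conditionally to each summand. The expected number of indices with $t_k\le M$ is at most $M+o(M)$. Taking expectations and dividing by $M$ proves the claim. ∎

### 3.2 Decentralized Triggering Decisions

Independent agents can make collisions rare only by leaving each opportunity to transmit essentially to one of them.

**Fact 7.** Let $A_1,\dots,A_N$ be independent events, and let $A_\ell$ have the largest probability. Then
$$\mathbb P\Big(\bigcup_{i\ne\ell}A_i\Big)^2\le4\,\mathbb P(\text{at least two of the }A_i\text{ occur}).$$

*Proof.* Order the events by decreasing probability, with $\ell=1$. Let $p$ be the probability of $A_2\cup A_4\cup\cdots$. By independence and termwise comparison,
$$\mathbb P(A_3\cup A_5\cup\cdots)\le p\le\mathbb P(A_1\cup A_3\cup\cdots).$$
The union over $i\neq\ell$ thus has probability at most $2p$, while at least two events occur with probability at least $p^2$. ∎

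For a configuration, with $\hat T$ as in case (A), define
$$X=\frac{W(1+\delta)}{\sqrt{1+\delta}},\qquad U=\hat T-1,\qquad u=\|U\|_2,\qquad \Gamma=N\,\big\|\mathbb E[q(X)-1\mid T,I]\big\|_2 .$$
The number $\Gamma$ measures how much the first start reveals about the disagreement. To bound it, we use the rectangle property of communication protocols (Kushilevitz and Nisan, 1997). We also use the idea that the bias of a selected variable is limited by the entropy of the selection (cf. Russo and Zou, 2016).

**Lemma 8.** Let $N$ be large, and consider configurations with
$$u\le\frac{3\Gamma}N,\qquad \mathbb P(\mathcal C)\le\frac{\Gamma^2}{\delta^2N^2}.\tag{10}$$
Then
$$\Gamma\le2\ln(1+K)+2\ln\ln(3+K)+C.$$
If $N\to\infty$ and $K\to0$, then $\Gamma\le\sqrt2+o(1)$ uniformly over these configurations.

*Proof.* *Step 1: orthogonality.* The pairs $(X_i,\theta_i)$ are independent, and each $X_i$ is standard normal. Conditioning on $I=i$ and $T=t$ imposes one condition on each pair, namely $\theta_i=t$, $\theta_j>t$ for $j<i$, and $\theta_j\ge t$ for $j>i$. The pairs therefore remain independent given $(T,I)$.

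Let $f(X_i)$ have mean zero and variance $v_f$, and put $m_i=\mathbb E[f(X_i)\mid T,I]$. For $i\ne j$, we obtain $\mathbb E[m_im_j]=\mathbb E[f(X_i)f(X_j)]=0$. We claim that
$$\mathbb E[m_i^2]\le\min\big\{v_f,\ \mathbb E[f(X_i)^2+v_f;\,I=i]\big\}.\tag{11}$$
The first bound is Jensen's inequality. For the second, condition on more information: reveal $(\theta_j)_{j\ne i}$, whether $A=\{I=i\}$ occurs, and $(X_i,\theta_i)$ on $A$. This can only increase the second moment. Given $(\theta_j)_{j\ne i}$, let $\mathbb E'$ denote expectation and $p$ the probability of $A$. The new conditional second moment is
$$\mathbb E'[f(X_i)^2;A]+\frac{\mathbb E'[f(X_i);A]^2}{1-p},$$
where the last term is absent if $p=1$. Its numerator is a squared covariance and hence at most $v_fp(1-p)$. This proves (11).

*Step 2: a first bound.* A standard normal variable satisfies $\mathbb P(X_i^2>y)\le e^{-y/2}$. Consider deterministic indices $o(j)$ and positive weights with $\sum_jw_j\le1$. A union bound gives
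$$X_{o(j)}^2\le2\ln(1/w_j)+\xi\ \text{ for all }j,\qquad \xi\ge0,\quad\mathbb P(\xi>y)\le e^{-y/2}.\tag{12}$$
Equal weights yield $\|X_I^2\|_8\le2\ln N+C$.

Let $R=\mathbb E[\sum_{i\ne j}X_iX_j\mid T,I]$. With $f(y)=y$, conditional independence gives $R=(\sum_im_i)^2-\sum_im_i^2$. Step 1 then implies
$$\|R\|_1\le2(\mathbb E[X_I^2]+1)\le C\ln N.$$
Also, $\|R\|_4\le\|(\sum_iX_i)^2-\sum_iX_i^2\|_4\le CN$. Hence $\|R\|_2\le\|R\|_1^{1/3}\|R\|_4^{2/3}=o(N)$.

From now on, take $f(y)=y^2-1$, so that $v_f=2$. By (3) and Step 1,
$$\Gamma\le\Big(\sum_i\mathbb E[m_i^2]\Big)^{1/2}+o(1)\le\|X_I^2\|_4+C\le2\ln N+C.\tag{13}$$
This settles the case $K=N$. We may thus assume $\sigma>N^{-2}$ and $K=1/(N\sigma)$.

*Step 3: each slot has an owner.* Let $h=\min\{\sigma,N^{-1/2}\}$, and consider the slots
$$B_j=\big[1+(j-\tfrac12)h,\ 1+(j+\tfrac12)h\big),\qquad |j|\le\lceil N^{-1/2}/h\rceil .$$
There are at most $CN^{3/2}$ of them. They cover $[1-N^{-1/2},1+N^{-1/2}]$ and, for large $N$, lie in $[1-\delta,1+\delta]$.

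Put $S_j=\mathbb P(T\ge\min B_j)$. Given $T\ge\min B_j$, the events $\{\theta_i\in B_j\}$ are independent. Let the *owner* $o(j)$ be the index of the most likely one, and let $c_j$ be the conditional probability that at least two occur. If $S_j=0$, choose any owner and put $c_j=0$. Since $h\le\sigma$, we have $\sum_jS_jc_j\le\mathbb P(\mathcal C)$.

Let $E$ be the event that $T$ lies in a slot and $I$ is its owner. Chebyshev's inequality, Fact 7, the Cauchy–Schwarz inequality, (10) and (13) give
$$\mathbb P(E^c)\le Nu^2+\sum_j2S_j\sqrt{c_j}\le Nu^2+C\sqrt{N^{3/2}\,\mathbb P(\mathcal C)}\le CN^{-1/4}\ln N .$$
Consequently, $\|X_I^2\mathbb 1_{E^c}\|_4\le\|X_I^2\|_8\,\mathbb P(E^c)^{1/8}=o(1)$.

*Step 4: few slots matter.* Let $\nu$ be the index of the slot containing $T$ on $E$, and let $\nu=0$ on $E^c$. Then $|\nu|\le2|U|/h$. With $\Lambda=1+2u/h$, condition (10) implies
$$\|\nu\|_2\le\Lambda-1\le6\Gamma\max\{K,N^{-1/2}\}.\tag{14}$$
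The weights $w_j=\Lambda/(3(\Lambda+|j|)^2)$ sum to at most one. By (12) and $\ln(1+y)\le\sqrt y$, we have on $E$
$$X_I^2\le\xi+2\ln(3\Lambda)+4\sqrt{|\nu|/\Lambda}.$$
Together with Step 3, this shows $\|X_I^2\|_4\le2\ln\Lambda+C$. Now (13) and (14) yield
$$\Gamma\le2\ln(1+K)+2\ln(1+\Gamma)+C.$$
It follows that $\Gamma\le C\ln(2+K)$. Substituting this into the right-hand side proves the first assertion.

If $K\to0$, then $\Gamma$ and $\|X_I^2\|_4$ stay bounded. By (14),
$$\mathbb P(I\ne o(0))\le\mathbb P(E^c)+\mathbb E[\nu^2]\to0 .$$
Use the first bound in (11) for $i=o(0)$ and the second for all other agents. This gives
$$\sum_i\mathbb E[m_i^2]\le2+\mathbb E\big[(X_I^2-1)^2+2;\ I\ne o(0)\big]=2+o(1),$$
and (13) proves the second assertion. ∎

## 4. Medium Access Control Protocols

We first compute the cost of schemes that restart at every event. We then construct two collision-free schemes and show that they match the bounds obtained from Section 3.

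### 4.1 Pure ALOHA and TDMA

In this subsection, $\tau>0$ is arbitrary. Let $T=T(W)>0$ be a stopping time with a finite exponential moment and $T(-W)=T(W)$. Put $t_0=0$ and
$$t_{k+1}=t_k+T\big(v(t_k+\cdot)-v(t_k)\big).$$
Under pure ALOHA, one fresh packet starts at each $t_k$, $k\ge1$, whether or not the channel is busy. Write
$$m=\mathbb E[T],\qquad Q=\mathbb E\Big[\int_0^Tq(W(t))\,\mathrm dt\Big],\qquad \eta=\mathbb P(T\ge\tau).$$
By the elementary renewal theorem, the load is $\tau/m$. The level rule analyzed by MDA corresponds to $T=\inf\{t:\max_i|W_i(t)|=\Delta\}$.

**Theorem 9.** For such a stopping time with $\eta>0$, the cost under pure ALOHA is given by
$$\frac{J}{N(N-1)}=\frac Qm+\tau+\frac{(1-\eta)m}{\eta^2}+\frac{\mathbb E[T+q(W(T));\,T<\tau]}{\eta}.\tag{15}$$
In particular, the right-hand side equals $Q/m+\tau$ if $T\ge\tau$ almost surely.

*Proof.* For $k\ge2$, let $\chi_k=\mathbb 1_{\{t_k-t_{k-1}\ge\tau\}}$, and let $W$ and $T$ refer to the cycle starting at $t_k$. Up to a multiple of $\mathbf 1$,
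$$x(t_k+t)=x(t_k)\,\mathbb 1_{\{\chi_k=0\text{ or }t<\tau\}}+W(t),\qquad 0\le t\le T.$$
Since $T(-W)=T(W)$, all mixed terms between $x(t_k)$ and $W$ below have mean zero. Optional stopping gives $\mathbb E[q(W(T))]=m$. Define
$$y_k=\mathbb E[q(x(t_k))\chi_k],\qquad z_k=\mathbb E[q(x(t_k))(1-\chi_k)],\qquad r=\mathbb E[q(W(T));T\ge\tau].$$
Then
$$y_{k+1}=r+\eta z_k,\qquad z_{k+1}=m-r+(1-\eta)(y_k+z_k).$$
The characteristic polynomial $s^2-(1-\eta)s-\eta(1-\eta)$ is positive at $\pm1$ and nonpositive at $0$. Its roots thus lie in $(-1,1)$, and the recursion converges to its fixed point
$$y=\frac m\eta,\qquad z=\frac m{\eta^2}-\frac r\eta .$$
The cycle cost $C_k=\int_{t_k}^{t_{k+1}}q(x)\,\mathrm dt$ has mean $Q+y_k\mathbb E[\min\{T,\tau\}]+z_km$. Hence $\mathbb E[C_k]/m$ converges to the right-hand side of (15).

It remains to pass to the time average. The increment of the $j$-th most recent cycle contributes to the disagreement at $t_k$ only if no two consecutive cycles among the last $j$ both have length at least $\tau$. This event has probability at most $(1-\eta^2)^{\lfloor j/2\rfloor}$. The inequalities of Minkowski and Hölder therefore bound every moment of $q(x(t_k))$ uniformly in $k$. Thus $\sup_k\|C_k\|_2<\infty$.

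The expected absolute difference between $\int_0^Mq(x)\,\mathrm dt$ and $\sum_{k<M/m}C_k$ is consequently at most a constant times
$$\sum_{k<M/m}\mathbb P(t_{k+1}>M)^{1/2}+\sum_{k\ge M/m}\mathbb P(t_k<M)^{1/2}.$$
For every $\epsilon>0$, Chernoff's bound shows that the terms with $|k-M/m|>\epsilon M$ contribute $o(1)$. The expression is therefore $o(M)$, which proves (15). ∎

A constant $T=\tau/\rho$ recovers the TDMA cost $\tilde J=1+1/(2\rho)$.

**Remark 10.** In our notation, Theorem 14 of MDA states the value $Q/m+\tau+m(\eta^{-2}-1)$. Its derivation treats losses as independent of each other and of the inter-event times. The exact value (15) differs from it by
$$\eta^{-1}\,\mathbb E[T+q(W(T))-m;\,T<\tau].$$
This term does not vanish identically, since for fixed $\Delta$ the expectation tends to $m$ as $\tau\to\infty$.

Both qualitative conclusions of MDA for the level rule remain valid. First, Theorem 2 of Meister et al. (2022) states that $Q/m>m/2$ for all sufficiently large $N$. The last two terms in (15) are nonnegative, so TDMA is then better at every load in $(0,1]$.

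Second, the exit time of a scalar Brownian motion from $[-1,1]$ has Laplace transform $1/\cosh\sqrt{2s}$. It is thus a sum of independent exponential variables and has a log-concave density, as does the minimum of $N$ independent copies. A log-concave variable lies below its mean with probability at least $1/e$ (Lovász and Vempala, 2007). At load one, we obtain $\eta\le1-1/e$ and $(1-\eta)/\eta^2>1/2$. By continuity, TDMA is better for each $N$ at loads sufficiently close to one.

### 4.2 A Single Transmitter

If only one agent transmits, start indications are unnecessary. We let this agent use a parabolic threshold. Such thresholds, and their analysis through a quartic polynomial, go back to the finite-horizon sampling problem of Rabi et al. (2012). Define
$$\kappa=\frac{N-2+\sqrt{N^2+8N-8}}2,\qquad \gamma_N=\frac2{N(\kappa+3)}=\frac4{N\big(N+4+\sqrt{N^2+8N-8}\big)}.$$
Then $\kappa(\kappa+1)=(N-1)(\kappa+3)$. It follows that $\kappa\ge N-1$ and $N(\kappa+3)=(\kappa+1)^2+2$. The nonnegative function
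$$F(t,w)=\frac{(\kappa+1-\kappa t-w^2)^2}{2N(\kappa+3)}$$
therefore satisfies $F(0,0)=(1-\gamma_N)/2$ and
$$\partial_tF+\tfrac12\partial_w^2F=\frac{w^2+(N-1)t}N-(1-\gamma_N).$$
For a scalar Brownian motion $w$ started at $w_0$ and a bounded stopping time $\theta$, Itô's formula gives
$$\mathbb E\Big[\int_0^\theta\Big(\frac{w(t)^2+(N-1)t}N-(1-\gamma_N)\Big)\mathrm dt\Big]=\mathbb E[F(\theta,w(\theta))]-F(0,w_0).\tag{16}$$

**Lemma 11.** Let $\rho<1$. For every $\sigma\in[0,\tau]$, a scheme in which only agent 1 transmits has load at most $\rho$ and gain at least $\gamma_N-Ce^{-cN}$. The constants depend only on $\rho$.

*Proof.* Let
$$\theta=\inf\{t:W_1(t)^2\ge\kappa+1-\kappa t\},\qquad T=\max\{\tau,\theta\}.$$
The time $\theta$ is bounded, and $\mathbb E[\theta]=\mathbb E[W_1(\theta)^2]=\kappa+1-\kappa\mathbb E[\theta]$. Hence $\mathbb E[\theta]=1$. Moreover,
$$\mathbb P(\theta<\tau)\le\mathbb P\Big(\sup_{t\le1}W_1(t)^2\ge\kappa(1-\rho)\Big)\le2e^{-\kappa(1-\rho)/2}.$$
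Thus $1\le m\le1+Ce^{-cN}$, and the load is at most $\rho$.

We have $\mathbb E[q(W(t))\mid W_1]=(W_1(t)^2+(N-1)t)/N$ and $F(\theta,W_1(\theta))=0$. Applying (16) to $T$ yields
$$Q=(1-\gamma_N)(m-\tfrac12)+\mathbb E[F(\tau,W_1(\tau));\,\theta<\tau].$$
Since $\|F(\tau,W_1(\tau))\|_2\le C$, the last term is exponentially small. Therefore $Q/m\le(1-\gamma_N)/2+Ce^{-cN}$, and Theorem 9 finishes the proof. ∎

### 4.3 Minislot Access

With a short latency, several agents can be given a chance to transmit in quick succession. Spacing the possible start times by the sensing latency is familiar from timer-based selection; see Shah et al. (2010).

**Lemma 12.** Let $\rho<1$. There is $c>0$, depending only on $\rho$, such that $G\ge c/N^2$ for all $N\ge2$ and $\sigma\in[0,\tau]$. As $K\to\infty$,
$$G\ge(4-o(1))\frac{\ln^2K}{N^2}$$
uniformly in $N$ and $\sigma$.

*Proof.* Choose $n\in\{1,\dots,N\}$, $p\in(0,1)$ and $\epsilon\in(0,1-\rho]$. Put $h=p\epsilon$, and require $h>\sigma$ if $n\ge2$. For independent standard normal variables $X_i$, define $z$ by $\mathbb P(X_1^2>z)=p$. Let $H$ be the first $i\le n$ with $X_i^2>z$, or $n+1$ if there is none. As a truncated geometric variable, $H$ satisfies $\mathbb E[H]\le1/p$ and $\operatorname{Var}(H)\le1/p^2$.

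Set
$$t_*=1-h\,\mathbb E[H]\ge1-\epsilon\ge\tau,\qquad X=W(t_*)/\sqrt{t_*},\qquad T=t_*+hH.$$
This rule can be implemented as follows, with time measured from the previous start. At time $t_*+ih$, agent $i\le n$ transmits if $X_i^2>z$ and it has noticed no new start. If nobody has transmitted by $t_*+(n+1)h$, agent $n$ does so. All agents know the previous start time by $t_*$, and the condition on $h$ excludes collisions. Also, $m=1$.

Since $Z$ is a martingale and $T$ is determined at time $t_*$,
$$Q=\tfrac12\mathbb E[T^2]+\mathbb E[(T-t_*)Z(t_*)]=\tfrac12\big(1+h^2\operatorname{Var}(H)\big)+\frac{ht_*}N\,\mathbb E\Big[H\sum_i(X_i^2-1)\Big].$$
The mixed terms in (3) vanish because $H$ depends only on the squares $X_i^2$. Let $\beta=\mathbb E[X_1^2-1\mid X_1^2>z]$, which is positive and at least $z-1$. Writing $H=\sum_{j=0}^n\mathbb 1_{\{H>j\}}$, we find
$$\mathbb E\Big[H\sum_i(X_i^2-1)\Big]=-\beta p\sum_{j=1}^nj(1-p)^{j-1}=-\frac\beta p\big(1-(1+np)(1-p)^n\big).$$
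Theorem 9 now gives
$$G\ge1-2Q\ge\frac{2\epsilon(1-\epsilon)\beta}N\big(1-(1+np)(1-p)^n\big)-\epsilon^2.\tag{17}$$

For the first assertion, take $n=1$, $p=1/2$ and $\epsilon=c_1/N$ with a sufficiently small $c_1=c_1(\rho)$. For the second, take
$$n=\lfloor K\rfloor,\qquad p=\frac{\ln K}K,\qquad \epsilon=\frac{2\ln K}N.$$
Then $\epsilon\le2\ln K/K\to0$, and $h=2\ln^2K/(NK)>\sigma$ for large $K$. Furthermore, $np\to\infty$ and $z\sim2\ln K$. Inserting these values in (17) proves the claim. ∎

### 4.4 Arbitrary Protocols

We can now state the main result.

**Theorem 13.** Let the agents be controlled by the input (1) under Assumptions 1–3, and let $G$ be the optimal gain (2). For fixed $\rho\in(0,1)$, the following statements hold.

**(i)** There are $c,C>0$, depending only on $\rho$, such that for all $N\ge2$ and $\sigma\in[0,\tau]$,
$$c\,\frac{\ln^2(2+K)}{N^2}\le G\le C\,\frac{\ln^2(2+K)}{N^2}.$$

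**(ii)** If $\sigma>0$, there are $c,C>0$, depending only on $\rho$ and $\sigma/\tau$, such that
$$\left|G-\frac4{N\big(N+4+\sqrt{N^2+8N-8}\big)}\right|\le Ce^{-cN}.$$

**(iii)** Let $N\to\infty$, where $\sigma$ may depend on $N$. Then
$$G\sim\frac2{N^2}\quad\text{if }K\to0,\qquad\qquad G\sim\frac{4\ln^2K}{N^2}\quad\text{if }K\to\infty.$$

At full load, the behavior changes.

**(iv)** If $\rho=1$, then $0\le G\le Ce^{-cN}$ for all $N\ge2$ and $\sigma\in[0,\tau]$, with absolute constants.

*Proof.* The lower bounds in (i)–(iii) follow from Lemmas 11 and 12 and $N^2\gamma_N\to2$. Since $G\le3$, it suffices to prove the upper bounds for large $N$. In each part, we consider a configuration and a vector $a$ with $\alpha<\delta$, as in Lemma 6.

*Part (iv).* Take $\delta=1/24$ and case (C). By (4) and (5), $V\ge\mathbb E[\Phi(1)]=\alpha^2\ge0$. As $\mu-\lambda=1/2$, Lemma 6 gives $G\le Ce^{-cN}$.

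*Part (ii).* Fix $\delta\le1/24$ with $4\delta<\sigma$. Take case (B) with $\mu=1-\gamma_N$, which is allowed for large $N$. We show that $V\ge-Ce^{-cN}$. Since $\mu-\lambda=(1-\gamma_N)/2$, Lemma 6 then yields $G\le\gamma_N+Ce^{-cN}$.

Let $\beta=\mathbb P(\mathcal B)$. By (4), (5) and $\varphi\ge0$,
$$\mathbb E[\Phi(\hat T)]\ge-\int_0^3\mathbb E\big[|Z(t)|+2|b(t)|\big]\mathrm dt\ge-CN^{-1/2}.$$
If $\beta>1/100$, it follows that $V\ge0$ for large $N$. Assume therefore that $\beta\le1/100$.

Consider the independent events $A_i=\{\theta_i\le1+2\delta\}$. Because $4\delta<\sigma$, exactly one of them occurs outside $\mathcal B$. Let $A_\ell$ be the most likely one and $r=\mathbb P(\bigcup_{i\ne\ell}A_i)$. Fact 7 gives $r\le2\sqrt\beta\le1/5$, and hence $\mathbb P(A_\ell)\ge1-\beta-r\ge3/4$. By independence, $\mathbb P(A_\ell)\,r\le\beta$. Thus $r\le4\beta/3$.

Outside $\bigcup_{i\ne\ell}A_i$, we have $\hat T=\hat\theta_\ell$. On $\Omega$, (9) bounds the oscillation of $\Phi$ over $[1-\delta,1+\delta]$ by $\delta^2/2+6\delta^3\le3\delta^2/4$. Treating $\Omega^c$ with Fact 4 and the Cauchy–Schwarz inequality, we obtain
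$$V\ge\mathbb E[\Phi(\hat\theta_\ell)]-\tfrac34\delta^2r+\delta^2\beta-Ce^{-cN}\ge\mathbb E[\Phi(\hat\theta_\ell)]-Ce^{-cN}.$$

It remains to show that $\mathbb E[\Phi(\hat\theta_\ell)]\ge0$. The process $q(a+W(t))-t$ is a martingale, so
$$\mathbb E[\Phi(\hat\theta_\ell)]=\lambda+\mathbb E\Big[\int_0^{\hat\theta_\ell}\big(q(a+W(t))-\mu\big)\mathrm dt\Big].$$
Let $\mathbf e_\ell$ be the $\ell$-th unit vector. The function $w\mapsto q(a+w\mathbf e_\ell)$ is a nonnegative quadratic with leading coefficient $1/N$. It is therefore at least $(w+w_0)^2/N$ for some $w_0$. Setting $w=0$ shows that $w_0^2\le N\alpha^2\le\kappa+1$. Averaging over the other agents gives
$$\mathbb E[q(a+W(t))\mid W_\ell]\ge\frac{(w_0+W_\ell(t))^2+(N-1)t}N .$$
Since $\hat\theta_\ell$ is a bounded stopping time of $W_\ell$, (16) implies
$$\mathbb E[\Phi(\hat\theta_\ell)]\ge\lambda-F(0,w_0)\ge\lambda-F(0,0)=0 .$$

*Parts (i) and (iii).* Take case (A) and put $s=1+\delta$. For the centered martingale $\mathcal M=Z+2\alpha b$ and $t\le s$,
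$$\mathbb E[\mathcal M(t+\tau);\hat T>t]=\mathbb E[\mathcal M(t);\hat T>t]=\mathbb E[\mathcal M(s);\hat T>t].$$
Integrating over $t$ and using (5) yields
$$\mathbb E[\Phi(\hat T)]=\frac{u^2}2+\mathbb E[UZ(s)]+\alpha^2\mathbb E[\hat T]+2\alpha\,\mathbb E[Ub(s)].$$
The last two terms sum to at least
$$(1-\delta)\alpha^2-2\alpha u\sqrt{\frac s{N-1}}\ge-\frac{s\,u^2}{(1-\delta)(N-1)}.$$
As $U$ is a function of $T$ and $Z(s)=s(q(X)-1)$, we also have $\mathbb E[UZ(s)]\ge-su\Gamma/N$. Hence, for large $N$,
$$V\ge\frac{u^2}{2s}-\frac{su\Gamma}N+\delta^2\mathbb P(\mathcal C)\ge-\frac{s^3\Gamma^2}{2N^2}+\delta^2\mathbb P(\mathcal C).$$
If $V<0$, these two inequalities imply (10). Let $\Gamma_*$ be the supremum of $\Gamma$ over the configurations satisfying (10). Lemma 6 gives
$$G\le(1+\delta)^3\,\frac{\Gamma_*^2}{N^2}+Ce^{-cN}.$$
With $\delta=1/24$, Lemma 8 proves (i). For (iii), Lemma 8 shows that $\Gamma_*^2\le2+o(1)$ if $K\to0$, and $\Gamma_*^2\le(4+o(1))\ln^2K$ if $K\to\infty$. Letting first $N\to\infty$ and then $\delta\to0$ completes the proof. ∎

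To illustrate the role of the latency, let $\rho<1$ and $\sigma=N^{-\omega}T_{\rm TT}$ with $\omega>0$. Then $N^2G$ tends to $2$ for $\omega<1$ and stays bounded for $\omega=1$. For $\omega>1$, it is asymptotic to $4(\min\{\omega,2\}-1)^2\ln^2N$. Faster sensing thus leaves the leading term unchanged while $\sigma$ is much larger than $T_{\rm TT}/N$, and its full leading-order benefit is reached at $\sigma=T_{\rm TT}/N^2$.

## 5. Conclusion

We compared TDMA with all decentralized triggering rules and medium access protocols for single-integrator consensus with resetting impulses on a collision channel. Below full load, a suitable ETC scheme is better for every number of agents. The disadvantage found by MDA at these loads is therefore specific to the scheme they analyzed. The attainable advantage is nevertheless small in large networks. For a fixed positive latency, it is asymptotic to $2/N^2$, and allowing more than one agent to transmit adds only an exponentially small amount. At full load, the entire advantage is exponentially small.

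When $K$ stays bounded away from zero and infinity, we determine the order of the gain but not its leading constant. The constants in the exponential error terms are not explicit, so the closed form does not identify the optimum for small $N$. Other control inputs and communication topologies also remain open.
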